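# Three autocorrelations identify up to $L$ generic signals, and no more, in well-separated multi-target detection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of $K$ signals of length $L$ that recur at unknown locations in a long, noisy measurement. For shifts shorter than $L$, Bendory, Boumal, Leeb, Levin and Singer showed that the first three autocorrelations can identify at most about $L/2$ signals. Their experiments suggested that efficient recovery stops near $\sqrt L$. We show that longer shifts overcome both limits when the occurrences are well separated, with stationary locations and independently drawn labels.

When the location law is unknown and the noise level is known, three autocorrelations identify a generic mixture if and only if $K\le L$. Given exact autocorrelations, linear algebra recovers $(1-o(1))(3L/2)^{2/3}$ generic signals. The reason is that neighboring occurrences serve as a reference, which exposes the full second-moment matrix of the targets.

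We also bound the measurement length $N$ needed at high noise level $\sigma$. For a generic mixture with $K\le L$ in a known compact set, and ergodic locations, $N\gg\sigma^6$ suffices. For $K>L$ and rapidly mixing locations, every sufficiently accurate estimator needs $N\gtrsim\sigma^8$. Under Poisson placement, the same lower bound holds as soon as $K>L/2+1$.

## 1 Introduction

In *multi-target detection* [1], one observes the entries $y[0],\dots,y[N-1]$ of
$$
y=u+\varepsilon ,
$$
where $\varepsilon$ is white Gaussian noise of variance $\sigma^2$ and $u$ is a sum of translated targets in $\mathbb R^L$. The number of occurrences starting at position $t$ is $s[t]$, and $\rho=\mathbb E s[0]>0$. Each occurrence is drawn from a distribution $\mu$, independently of everything else. The locations are nuisance variables, and the quantity of interest is the measure $\nu=\rho\mu$. For a mixture of $K$ signals,
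$$
\nu=\sum_{k=1}^K\beta_k\delta_{x_k},\qquad \beta_k>0,\qquad \theta=(\beta_k,x_k)_{k=1}^K .
$$
In the notation of [1], $\beta_k=\gamma_k/L$. Throughout, $L\ge2$, the support of $\mu$ is bounded, and $\sigma$ is known. Signals are indexed from zero and padded with zeros, and $S^t$ denotes translation by $t$. *Generic* means outside a set of Lebesgue measure zero.

At high noise levels, individual occurrences cannot be found, and the signals are estimated from autocorrelations. The analysis in [1] uses shifts of at most $L-1$. Up to order three, these provide $(L+1)(L+2)/2$ distinct numbers for $K(L+1)$ unknowns, so generic recovery from them requires $K\le L/2+1$. Numerically, recovery succeeded only up to $K\approx\sqrt L$, which suggested a statistical-computational gap [1, Sections 4.3 and 5.2]. Similar thresholds arise in heterogeneous multi-reference alignment [7, 8, 9].

Longer shifts correlate distinct occurrences, so they depend on the unknown location law. We show that this dependence can be eliminated explicitly, leaving about $L^2/2$ new equations for the signals (Proposition 3.1). This has three consequences.

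- With an unknown, stationary, well-separated location law, the largest number of generic signals identified by three autocorrelations is exactly $L$ (Theorem 4.1).
- For generic mixtures with $L/2+1<K\le L$, the two placement models of [1] have different sample complexities (Proposition 4.2 and Theorem 4.3).
- Order $L^{2/3}$ generic signals can be recovered from exact autocorrelations by solving linear systems and one eigenvalue problem (Theorem 5.1).

The closest work on interactions between occurrences is that of Lan et al. [3] and its two-dimensional extension [4]. Those papers treat a single target at short shifts, and fit the spacing distribution to correct for nearby occurrences. Sample complexity for a single target is studied in [5, 6].

The second-order formula (3.2) below is familiar in scattering theory as the decoupling approximation [11]. The benefit of a non-uniform distribution of translations is known in multi-reference alignment [10]. Here the locations are stationary, and the non-uniformity lies in the position of one occurrence relative to another. Lower bounds by moment matching are well established for independent samples [8, 16]. We prove a version for a single dependent measurement.

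### Models for the locations

**The well-separated model.** The sequence $s$ is binary, and its nonzero entries are at least $2L-1$ apart. We take $s$ to be a stationary process on $\mathbb Z$. Neither its law nor $\rho$ is known.

For the sample complexity lower bound only, we assume that $s$ is *rapidly mixing*. This means that $s$ can be coupled with a copy conditioned on $s[0]=1$, so that the two agree outside $[-R,R]$ for a random $R$ with an exponential tail.

An example is the renewal process whose gaps are $2L-1$ plus a nonconstant geometric variable. The time since the last occurrence, capped at $2L-2$, is then a finite, irreducible and aperiodic Markov chain. Running two copies until they meet, once forward and once backward from time zero, gives the coupling.

**The Poisson model.** The $s[t]$ are independent Poisson variables of mean $\rho$, and overlapping occurrences add.

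## 2 Connection with cryo-electron microscopy

Multi-target detection is an abstraction of cryo-EM reconstruction without particle picking [2]. Methods that start from picked and centered particles have access to the second-moment matrix $\mathbb E\,xx^\top$ of the images. This matrix underlies Kam's method [12], and covariance matrices are also used to analyze structural variability [17]. The short-shift second-order autocorrelation of a micrograph retains only the sums along its diagonals.

Proposition 4.4 shows that, under two nonvanishing conditions, three autocorrelations of a well-separated micrograph determine the whole matrix, up to the density factor. The result is idealized. It requires neighboring particles to have independent orientations and conformations, and we do not analyze its conditioning.

## 3 Autocorrelation analysis

The population autocorrelations are
$$
a_y^1=\mathbb E\,y[0],\qquad a_y^2[\ell]=\mathbb E\,y[0]y[\ell],\qquad a_y^3[a,b]=\mathbb E\,y[0]y[a]y[b].
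$$
For $x\in\mathbb R^L$, let $c_x[a,b]=\sum_i x[i]x[i+a]x[i+b]$. Each entry of $c_x$ either vanishes identically or equals one with $0\le a\le b\le L-1$. We therefore regard $c_x$ as a vector of length $L(L+1)/2$. Define
$$
m=\int x\,d\nu,\qquad M=\int xx^\top d\nu,\qquad A=\int c_x\,d\nu .
$$

### 3.1 Long shifts under the well-separated model

Entries covered by distinct occurrences are at least $L$ apart. Hence, as in [1], for $0\le a,b\le L-1$,
$$
a_y^2[a]=\sum_iM[i,i+a]+\sigma^2\delta[a],\qquad
a_y^3[a,b]=A[a,b]+\sigma^2a_y^1\big(\delta[a]+\delta[b]+\delta[a-b]\big).\tag{3.1}
$$
For longer shifts, introduce
$$
h[t]=\rho^{-2}\,\mathbb E\,s[0]s[t]\quad(t\ne0),\qquad \varphi[n]=\sum_{t\ge1}h[t]\,m[n-t].
$$
Thus $\varphi$ is the expected contribution of all later occurrences, given that one starts at zero. For $0\le a\le L-1$ and $\ell\ge L$,
$$
a_y^2[\ell]=\sum_{i=0}^{L-1}m[i]\,\varphi[i+\ell],\tag{3.2}
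$$
$$
a_y^3[a,\ell]=\sum_{i=0}^{L-1}M[i,i+a]\,\varphi[i+\ell]+\sigma^2a_y^1\delta[a].\tag{3.3}
$$

To verify (3.3), suppose that $u[0]u[a]u[\ell]\neq0$. Then one occurrence covers both $0$ and $a$, and a later one covers $\ell$. Let them start at $-i$ and $-i+t$. These two positions are both occupied with probability $\rho^2h[t]$. By independence of the targets, the product then has mean $\rho^{-2}M[i,i+a]\,m[i+\ell-t]$. Summing over $i$ and $t$, and adding the Gaussian bias, gives (3.3). The proof of (3.2) is the same.

### 3.2 The information in three autocorrelations

We use the condition
$$
m\ne0\ \text{ as a vector},\qquad M[0,L-1]\ne0,\tag{3.4}
$$
which holds for generic mixtures.

**Proposition 3.1.** *Consider the well-separated model, with any boundedly supported $\mu$.*

1. *Under (3.4), the first three autocorrelations at shifts up to $1/\rho+2L$ determine $(m,M,A)$, without knowledge of the location law. If the gap $2L-1$ has positive probability and $m[0]\ne0$, shifts up to $3L-2$ suffice.*
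2. *Let $\nu'$ have the same $(m,M,A)$ as $\nu$, and mass $0<\rho'\le\rho$. Retain each location independently with probability $\rho'/\rho$, and draw the targets from $\nu'/\rho'$. The resulting model has the same first three autocorrelations at all shifts.*

*Proof.* (1) Equation (3.1) gives $A$. When $a=L-1$, the sum in (3.3) has a single term, so
$$
\varphi[\ell]=\frac{a_y^3[L-1,\ell]}{a_y^2[L-1]},\qquad \ell\ge L.\tag{3.5}
$$
This is the ratio that [1] uses to recover one signal, now evaluated outside the support of the signal.

If $h$ vanishes on $1,\dots,t-1$, then any $t$ consecutive positions contain at most one starting point, so $\rho t\le1$. There is therefore a smallest $t_0\ge1$ with $h[t_0]>0$, and $2L-1\le t_0\le1/\rho$. Let $j_0$ be the first index with $m[j_0]\ne0$. The first nonzero entry of $\varphi$ is at $p=t_0+j_0$, and $p$ can be read from (3.5).

Consider the $L\times L$ matrix
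$$
\big(\varphi[i+\ell]\big),\qquad p-L+1\le\ell\le p,\quad 0\le i\le L-1 .\tag{3.6}
$$
All these $\ell$ are at least $L$, so the matrix is observable. It vanishes above its antidiagonal and equals $\varphi[p]$ on it, so it is invertible. Now (3.2) gives $m$, and (3.3) gives each diagonal of $M$. The largest shift used is $p+L-1$, which yields both bounds. Any other well-separated model with the same autocorrelations satisfies the same invertible systems.

(2) Expand $\mathbb E\,u[0]u[a]u[b]$ according to the number of distinct occurrences that supply its factors.

- One occurrence contributes $A[a,b]$.
- Two contribute sums of products of an entry of $h$, an entry of $M$ and an entry of $m$.
- Three contribute products of three entries of $m$, weighted by $\rho^{-3}\mathbb E\,s[0]s[t]s[t']$ with $0,t,t'$ distinct.

Independent thinning changes neither $h$ nor these normalized triple correlations. The lower orders are handled in the same way, and the noise terms depend only on $\sigma$ and $a_y^1=\sum_im[i]$. ∎

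## 4 Theory

We first determine how many signals the triple $(m,M,A)$ identifies. We then turn to finite measurements and to higher dimensions.

### 4.1 The number of identifiable signals

We say that the autocorrelations *identify* a mixture of $K$ signals if every well-separated model with at most $K$ signals and the same first three autocorrelations has the same $\nu$.

**Theorem 4.1.** *Consider the well-separated model with any stationary location law, and let $\theta$ be generic.*

1. *If $K\le L$, the first three autocorrelations identify the mixture. The shifts in Proposition 3.1 suffice.*
2. *If $K\ge L+1$, they do not, even when all shifts are used. Arbitrarily close to $\theta$ there is a mixture with a different set of $K$ signals which, under a thinning of the location law, has the same first three autocorrelations. If $K\ge L+2$, no thinning is needed.*

The proof is in Appendix A. It rests on an exact count: $(\rho,m,M,A)$ has $(L+1)^2$ coordinates, and a mixture of $L+1$ signals has $(L+1)^2$ parameters. We show that the map between them is generically a local diffeomorphism. For $K\le L$, the missing coordinate $\rho$ can be computed from $m$ and $M$.

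### 4.2 Sample complexity under the two models

In this section the signals and the location law are fixed, while $N$ and $\sigma$ grow.

**Proposition 4.2.** *Consider the well-separated model with ergodic locations. Let $N\to\infty$ and $N/\sigma^6\to\infty$.*

1. *A generic mixture of $K\le L$ signals, lying in a known compact set of mixtures with positive weights, can be estimated consistently up to permutation.*
2. *If $\rho$ is known, the mean and covariance of any boundedly supported $\mu$ satisfying (3.4) can be estimated consistently.*

Call two models *$q$-close* if there are constants $C,\sigma_0$ such that the laws $P_0,P_1$ of their measurements satisfy
$$
\mathrm{TV}(P_0,P_1)\le C\sqrt N\,\sigma^{-q}\qquad\text{for all }N\ge1,\ \sigma\ge\sigma_0 .
$$
A test between $q$-close models with both error probabilities at most $1/3$ requires $N\ge\sigma^{2q}/(9C^2)$. The same holds for any estimator whose error, with probability $2/3$ under each model, is less than half the distance between their parameters.

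**Theorem 4.3.**

1. *In the well-separated model with rapidly mixing locations, let $K\ge L+1$ and let $\theta$ be generic. The two models in Theorem 4.1(2) are $4$-close.*
2. *In the Poisson model, let $K>L/2+1$. A generic mixture is $4$-close to a mixture with a different set of $K$ signals.*
3. *In the Poisson model, fix $\rho$, an integer $q\geq2$ and an open ball in $\mathbb R^L$. There are two finitely supported distributions on the ball, with different means, whose models are $q$-close.*

Both results are proved in Appendix B. For $L/2+1<K\le L$, they show that $N\gg\sigma^6$ suffices under separation, while Poisson placement requires $N\gtrsim\sigma^8$. For general target distributions and known density, separation allows consistent estimation of the mean with $N\gg\sigma^6$, under (3.4). In the Poisson model, no fixed power of $\sigma$ allows this for all distributions, even those supported on a small ball.

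### 4.3 Long shifts in higher dimensions

Let the targets be supported on a known set $\Omega\subseteq\{0,\dots,L-1\}^d$ with at least two points. Let $s$ be stationary on $\mathbb Z^d$, with $\rho>0$ and starting points at least $2L-1$ apart in the maximum norm. Denote the lexicographically first and last points of $\Omega$ by $i_0$ and $i_1$.

**Proposition 4.4.** *If $m\ne0$ and $M[i_0,i_1]\ne0$, the first three autocorrelations, at all shifts, determine $m$ and $M$.*

*Proof.* Set $h[0]=0$ and $\varphi=h*m$. Equations (3.2) and (3.3) hold for $\|a\|_\infty<L\le\|\ell\|_\infty$, with sums over $i\in\Omega$. For $\|\ell\|_\infty<L$ and $i\in\Omega$, separation gives $\varphi[i+\ell]=0$.

The shift $a=i_1-i_0$ joins only one pair of points of $\Omega$, so the analogue of (3.5) determines $\varphi$ everywhere. We therefore know $\sum_iD[i]\varphi[i+\ell]$ for every $\ell\in\mathbb Z^d$, where $D$ is $m$ or any diagonal of $M$. A convolution of nonzero finitely supported arrays is nonzero. It thus suffices to prove that $g*h\ne0$ for every nonzero finitely supported $g$.

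The sequence $\mathbb E\,s[0]s[t]=\rho\delta[t]+\rho^2h[t]$ is positive definite. It is therefore the Fourier transform of a positive measure $\lambda$ of mass $\rho$ on the torus. If $g*h=0$, then $\lambda$ equals $\rho$ times the uniform probability measure outside the zero set of $\hat g$. This set has Lebesgue measure zero, so comparing masses gives equality everywhere. Hence $h=0$, and there is almost surely at most one occurrence in $\mathbb Z^d$. This contradicts stationarity and $\rho>0$. ∎

## 5 An algorithm

We return to one dimension and assume exact autocorrelations, as in the second experiment of [1]. Let $T=\sum_k\beta_kx_k^{\otimes3}$, and let $M^+$ denote the pseudoinverse of $M$.

1. Compute $(m,M,A)$ from (3.1)–(3.6). Let $U$ be the range of $M$.
2. Solve the linear equations $\sum_iT[i,i+a,i+b]=A[a,b]$ for a symmetric tensor $T\in U^{\otimes3}$.
3. Diagonalize $T[0,\cdot,\cdot]\,M^+$ on $U$. Scale each eigenvector so that its first entry equals its eigenvalue, and output these vectors as the signals.
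4. Solve $m=\sum_k\beta_kx_k$ for the weights.

Step 3 is the classical simultaneous diagonalization method attributed to Jennrich; see [15]. The issue is whether step 2 has a unique solution.

**Theorem 5.1.** *In the well-separated model, suppose that*
$$
K+\sum_{k=1}^K\lceil\sqrt k\,\rceil\le L.\tag{5.1}
$$
*For any fixed positive weights and generic signals, the algorithm recovers the mixture from exact autocorrelations. After the index $p$ in (3.6) is located, it uses $O(L^6)$ arithmetic operations and one $K\times K$ eigendecomposition.*

The proof is in Appendix C. Condition (5.1) allows $K=(1-o(1))(3L/2)^{2/3}$. At $L=100$ it allows $K=21$, whereas $\sqrt L=10$. Step 2 has $\binom{K+2}3$ unknowns and $\binom{L+1}2$ equations, so the exponent $2/3$ is optimal for this algorithm. The theorem makes no claim about the difficulty of recovery from short shifts alone.

## 6 Summary

The separation condition was introduced in [1] to keep distinct occurrences from interacting. It also forces their locations to be correlated, and this correlation is informative even when its form is unknown. Using it raises the limit on generic recovery from three autocorrelations from about $L/2$ signals to exactly $L$. Beyond $L$ signals, with rapidly mixing locations, every sufficiently accurate method needs a measurement of length at least of order $\sigma^8$.

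We have not determined how the constants in the sample complexity depend on $L$ and $\rho$. The triangular system (3.6) may be poorly conditioned, and the long-shift terms weaken at low density. Whether efficient recovery is possible for $L^{2/3}\ll K\le L$ also remains open.

## Appendix A. Proof of Theorem 4.1

Listing only distinct coordinates, define
$$
\Phi(x)=(1,\ x,\ xx^\top,\ c_x)\in\mathbb C^{(L+1)^2},\qquad
\Psi_K(\theta)=\sum_{k=1}^K\beta_k\Phi(x_k)=(\rho,m,M,A).
$$
The coordinates of $\Phi$ are linearly independent, since no two share a monomial. We associate with $x$ the polynomial $X(z)=\sum_ix[i]z^i$, so that
$$
\sum_{a,b\in\mathbb Z}c_x[a,b]\,z_1^az_2^b=X(z_1)\,X(z_2)\,X\!\big(1/(z_1z_2)\big).\tag{A.1}
$$

### A.1 The Jacobian for $L+1$ signals

**Lemma A.1.** *The Jacobian of $\Psi_{L+1}$ is invertible at a generic point.*

*Proof.* The Jacobian is square, so one invertible example suffices. Index the signals by $0,\dots,L$ and take any nonzero weights. Choose distinct numbers $r_0,\dots,r_L>1$, and set
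$$
X_k(z)=\prod_{j\ne k}(z-r_j)-z^L .
$$
These polynomials have degree at most $L-1$, and
$$
X_k(z)-X_l(z)=(r_k-r_l)\prod_{j\ne k,l}(z-r_j).
$$
Evaluation at $r_1,\dots,r_L$ shows that the vectors $x_k-x_0$, $k\geq1$, are linearly independent.

Apply (A.1) to $x_k-x_l$ at $(z_1,z_2)=(r_i,r_j)$, with $i<j$. The third factor is nonzero because $1/(r_ir_j)<1$. The first two are both nonzero exactly when $\{i,j\}=\{k,l\}$. Hence the $L(L+1)/2$ vectors $c_{x_k-x_l}$, $k<l$, form a basis. This is an instance of the Chung–Yao interpolation construction [14].

A linear functional annihilating the columns of the Jacobian corresponds to a polynomial
$$
P(x)=Q(x)+\langle\lambda,c_x\rangle,\qquad\deg Q\le2,
$$
with $P(x_k)=0$ and $\nabla P(x_k)=0$ for all $k$. On the line through $x_k$ and $x_l$, it has degree at most three and two double zeros, so it vanishes identically. Its cubic coefficient on this line is $\langle\lambda,c_{x_k-x_l}\rangle$. Thus $\lambda=0$.

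The affine map $\nabla Q$ now vanishes at $L+1$ affinely independent points. Therefore $Q$ is constant, and hence zero. ∎

### A.2 The case $K\le L$

We use the following result.

**Theorem (Massarenti and Mella [13, Theorem 1.5]).** *Let $\mathcal X\subset\mathbb P^n$ be an irreducible complex variety of dimension $d$, contained in no hyperplane. Suppose that $(K+1)d+K\le n$, that the Gauss map of $\mathcal X$ is generically finite, and that its $(K+1)$-secant variety has dimension $(K+1)d+K$. Then a general point of its $K$-secant variety lies on a unique $(K-1)$-plane spanned by $K$ points of $\mathcal X$.*

Let $\mathcal X$ be the projective closure of $\Phi(\mathbb C^L)$. It is irreducible and lies in no hyperplane, with $d=L$ and $n=L^2+2L$. The numerical condition is exactly $K\le L$. By Lemma A.1, the Jacobian of $\Psi_{K+1}$ generically has full column rank, which gives the required secant dimension.

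To check the Gauss map, write $\hat x=(1,x)$. Project the tangent space of the cone over $\mathcal X$ at $\Phi(x)$ onto the coordinates of degree at most two. The image is
$$
\{\hat xv^\top+v\hat x^\top:v\in\mathbb C^{L+1}\}.
$$
Its only rank-one matrices are multiples of $\hat x\hat x^\top$, so it determines $x$. The Gauss map is thus generically injective.

Consequently, the uniqueness conclusion holds at $\Psi_K(\theta)$ for all $\theta$ outside a proper algebraic set. The real points of this set have measure zero. We may also assume that (3.4) holds and that the $x_k$ are linearly independent.

Let $\theta'$ be a mixture of at most $K$ signals with the same autocorrelations. By Proposition 3.1, it has the same $(m,M,A)$. Since $M$ has rank $K$, the mixture $\theta'$ also consists of $K$ linearly independent signals.

Let $V$ have columns $\sqrt{\beta_k}\,x_k$, and let $b=(\sqrt{\beta_k})_k$. Then $M=VV^\top$ and $m=Vb$, so
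$$
m^\top M^+m=\|b\|^2=\rho .
$$
The same identity holds for $\theta'$. Therefore $\Psi_K(\theta')=\Psi_K(\theta)$, and the $\Phi(x'_k)$ span the same space as the $\Phi(x_k)$.

In particular, each $\hat x'_k\hat x_k'^\top$ is a linear combination of the $\hat x_j\hat x_j^\top$. The rank of such a combination equals its number of nonzero coefficients, so $x_k'$ is one of the $x_j$. The two sets of signals coincide, and $m$ determines the weights.

### A.3 The case $K\ge L+1$

Fix all but the first $L+1$ components. By Lemma A.1 and the inverse function theorem, for small $\eta>0$ there is a mixture $\theta_\eta$ with positive weights such that
$$
\Psi_K(\theta_\eta)=(\rho-\eta,m,M,A),\qquad \theta_\eta\to\theta\ \text{ as }\eta\to0.
$$
By Proposition 3.1(2), it has the same autocorrelations after thinning.

Suppose that it had the same set of signals. For small $\eta$, each signal would then be unchanged. Generically the matrices $x_kx_k^\top$, $k\le L+1$, are linearly independent, because $L+1\le L(L+1)/2$. Equality of $M$ would force equal weights, contradicting $\eta>0$.

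If $K\ge L+2$, we may instead move $x_K$ slightly and use the first $L+1$ components to restore all of $(\rho,m,M,A)$. No thinning is then needed. ∎

## Appendix B. Proofs of the sample complexity bounds

### B.1 Proof of Proposition 4.2

In both cases a lower bound on $\rho$ is known, so we can fix an integer $\Lambda\ge1/\rho+2L$. For shifts up to $\Lambda$, average the following quantities along the measurement:
$$
y[i]y[j]-\sigma^2\delta[i-j],\qquad
y[i]y[j]y[k]-\sigma^2\big(\delta[i-j]y[k]+\delta[i-k]y[j]+\delta[j-k]y[i]\big).
$$
Given $u$, these are unbiased for the corresponding products of entries of $u$. Terms with disjoint indices are conditionally independent, so each average has conditional variance $O((1+\sigma^6)/N)$. The process $u$ is ergodic, being a factor of the product of an ergodic process and an i.i.d. process. The averages therefore converge in probability to the noiseless autocorrelations.

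Estimate $A$ directly and $\varphi$ by (3.5). Solve the noiseless versions of (3.2) and (3.3) by least squares over $L\le\ell\le\Lambda-L+1$. The limiting matrix contains (3.6), so it has full column rank. This estimates $(m,M,A)$ consistently and proves part (2).

For part (1), choose a mixture in the compact set whose $(m,M,A)$ is closest to the estimate. By Appendix A.2, only permutations of $\theta$ have the true triple. By compactness, mixtures outside any neighborhood of these permutations have triples bounded away from it. Consistency follows. ∎

### B.2 Sums of local derivatives

Fix a measurable $f:\mathbb R^N\to[-1,1]$ and define the smooth function
$$
F(v)=\mathbb E f(v+\sigma\xi),\qquad \xi\sim\mathcal N(0,I_N).
$$
Sequences on $\mathbb Z$ are restricted to $\{0,\dots,N-1\}$ whenever they are arguments of $F$ or of its derivatives.

**Lemma B.1.** *Let $q\ge1$ and $B\ge1$. Let $u$ be a random sequence. For each $t\in\mathbb Z$, let $r_t\ge1$ be a random integer, and let $w_t,d_{t,1},\dots,d_{t,q}$ be random sequences supported in $[t-r_t,t+r_t]$ with entries bounded by $B$. These objects may be arbitrarily dependent. If $\Pr(r_t=r)\le Be^{-r/B}$ for all $t$ and $r$, then for $\sigma^2\ge6B^3$,*
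$$
\Big|\sum_t\mathbb E\,D^qF(u+w_t)[d_{t,1},\dots,d_{t,q}]\Big|\le C(q,B)\sqrt N\,\sigma^{-q}.
$$

*Proof.* Take $\xi$ independent of all these objects, and restrict all vectors to the measurement window. Put $e_t(\alpha)=w_t/\sigma+\sum_j\alpha_jd_{t,j}$ and
$$
Z_t=\partial_{\alpha_1}\cdots\partial_{\alpha_q}\exp\!\Big(\langle\xi,e_t(\alpha)\rangle-\tfrac12\|e_t(\alpha)\|^2\Big)\Big|_{\alpha=0}.
$$
A Gaussian change of measure gives
$$
D^qF(u+w_t)[d_{t,1},\dots,d_{t,q}]=\sigma^{-q}\,\mathbb E_\xi\big[f(u+\sigma\xi)Z_t\big].
$$
It therefore suffices to bound $\mathbb E|\sum_tZ_t|$ by $C\sqrt N$.

The exponential has mean one for every $\alpha$, so $\mathbb E_\xi Z_t=0$. Its second moment $\mathbb E_\xi Z_t^2$ is the mixed derivative of $\exp\langle e_t(\alpha),e_t(\alpha')\rangle$ in all $2q$ variables at zero. This equals $e^{\|w_t\|^2/\sigma^2}$ times a polynomial of degree at most $2q$ in the inner products of $w_t/\sigma$ and the $d_{t,j}$. On the event $r_t=r$, we obtain
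$$
\mathbb E_\xi Z_t^2\le Cr^{2q}e^{3B^2r/\sigma^2}\le Cr^{2q}e^{r/(2B)} .
$$

On the same event, $Z_t$ depends only on the noise in $[t-r,t+r]$, and it vanishes if this interval misses the window. Let $W_r=\sum_t\mathbf 1\{r_t=r\}Z_t$. This sum has at most $N+2r$ nonzero terms. Terms more than $2r$ apart are orthogonal, as conditioning on everything but $\xi$ shows. Thus
$$
\mathbb EW_r^2\le(4r+1)(N+2r)\,CBr^{2q}e^{-r/(2B)} .
$$
Summing the square roots over $r\ge1$ proves the lemma. The same estimates justify the interchanges of sums and expectations. ∎

### B.3 From matching moments to total variation

The next argument combines a Lindeberg-type expansion with a local coupling, in the spirit of Stein's method.

**Lemma B.2.** *Let $\mu_0,\mu_1$ be finitely supported distributions with the same mean, the same second-moment matrix and the same expectation of $c_x$. Under a common rapidly mixing, well-separated location law, their models are $4$-close.*

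*Proof.* Attach to every $t\in\mathbb Z$ an independent target with law $(1-\tau)\mu_0+\tau\mu_1$, and use it when $s[t]=1$. Put $\Delta=\mu_1-\mu_0$.

For each $t$, couple $s$ with a copy conditioned on $s[t]=1$, as in the mixing assumption. All these copies can be placed on one probability space by sampling them conditionally on $s$, independently of the targets. Build a clean signal from the $t$-th copy, using the same targets but omitting the occurrence at $t$. Call it $u+w_t$. Then $w_t$ has uniformly bounded entries and is supported within distance $r_t=R_t+L$ of $t$, where $R_t$ has the law of $R$.

Only finitely many targets affect the window. Differentiating their product law gives
$$
\frac d{d\tau}\mathbb EF(u)=\rho\sum_t\mathbb E\int F(u+w_t+S^tx)\,\Delta(dx).\tag{B.1}
$$
The event $s[t]=0$ contributes nothing, because $\Delta$ has mass zero.

Expand the integrand in $x$. The terms of degree zero, one and two integrate to zero. Writing $v=S^tx$, what remains is
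$$
\tfrac16D^3F(u+w_t)[v,v,v]+\tfrac16\int_0^1(1-\zeta)^3D^4F(u+w_t+\zeta v)[v,v,v,v]\,d\zeta .
$$
In the first term, substitute
$$
D^3F(u+w_t)[v,v,v]=D^3F(u)[v,v,v]+\int_0^1D^4F(u+\zeta w_t)[w_t,v,v,v]\,d\zeta .
$$
The terms containing $D^3F(u)$ cancel when summed over $t$. Indeed, the $(i,j,k)$ entry of $\sum_t\int(S^tx)^{\otimes3}\Delta(dx)$ is $\int c_x[j-i,k-i]\,\Delta(dx)=0$.

For fixed $x$ and $\zeta$, Lemma B.1 with $q=4$ bounds each of the two remaining sums. Hence (B.1) has absolute value at most $C\sqrt N\sigma^{-4}$, uniformly in $\tau$ and $f$. Integrate over $\tau\in[0,1]$ and take the supremum over $f$. ∎

**Lemma B.3.** *Let $\nu_0,\nu_1$ be finitely supported, and put $\Delta=\nu_1-\nu_0$. If*
$$
\sum_t\int(S^tx)^{\otimes j}\,\Delta(dx)=0\qquad(1\le j<q),\tag{B.2}
$$
*then the corresponding Poisson models are $q$-close.*

*Proof.* Use the measure $\nu_0+\tau\Delta$. The numbers of copies of each atom at each position are independent Poisson variables. For a Poisson variable $n$ of mean $\lambda$ and bounded $g$, we have $\frac d{d\lambda}\mathbb Eg(n)=\mathbb E[g(n+1)-g(n)]$. Therefore
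$$
\frac d{d\tau}\mathbb EF(u)=\sum_t\int\mathbb E\big[F(u+S^tx)-F(u)\big]\Delta(dx).
$$
Expand around $u$. By (B.2), the terms of degree below $q$ cancel. Lemma B.1 bounds the integral remainder, with $w_t=\zeta S^tx$, $d_{t,j}=S^tx$ and $r_t=L$. Conclude as before. ∎

### B.4 Proof of Theorem 4.3

(1) Thinning is equivalent to replacing some targets by the zero signal. Let $\nu'$, of mass $\rho'\le\rho$, be the alternative in Theorem 4.1(2). Apply Lemma B.2 to
$$
\mu_0=\nu/\rho,\qquad \mu_1=\nu'/\rho+(1-\rho'/\rho)\delta_0 .
$$

(2) For $q=4$, condition (B.2) consists of $(L+1)(L+2)/2$ equations. Vary only the first $K_0=\lfloor L/2\rfloor+2\leq K$ components. They have more parameters than there are equations. By the constant rank theorem, a generic mixture lies on a curve of solutions.

The polynomials in $x$ that define these equations are linearly independent, and there are at least $K_0$ of them. Their evaluation vectors at $K_0$ generic signals are therefore linearly independent. Thus the weights cannot change while the signals stay fixed, and nearby points of the curve have different signals. Apply Lemma B.3.

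(3) Let $\mathcal V$ be the finite-dimensional space spanned by $1$ and the entries of $\sum_t(S^tx)^{\otimes j}$ for $1\le j<q$. The linear part of each element of $\mathcal V$ is a multiple of $\sum_ix[i]$. Since $L\ge2$, the polynomial $x[0]$ is not in $\mathcal V$.

Evaluations at points of the ball span the dual of $\mathcal V\oplus\mathbb Rx[0]$. Hence some finitely supported signed measure on the ball annihilates $\mathcal V$ but not $x[0]$. Its positive and negative parts have equal mass. Scale both to mass $\rho$ and apply Lemma B.3. ∎

## Appendix C. Proof of Theorem 5.1

Generically, the signals are linearly independent, (3.4) holds, and the entries $x_k[0]$ are distinct and nonzero. Step 1 then returns $U=\operatorname{span}(x_1,\dots,x_K)$.

**Uniqueness in step 2.** Write a solution of the homogeneous system as $\sum_{i,j,k}\tau_{ijk}\,x_i\otimes x_j\otimes x_k$, with $\tau$ symmetric. As in (A.1), the equations say that
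$$
\sum_{i,j,k}\tau_{ijk}X_i(z_1)X_j(z_2)X_k\big(1/(z_1z_2)\big)=0\qquad\text{for all }z_1,z_2\ne0.\tag{C.1}
$$
This is a linear system in $\tau$ whose coefficients are polynomials in the signals. It suffices to find one choice of signals for which it forces $\tau=0$.

Choose disjoint sets of primes $E_1,\dots,E_K$ with $|E_i|=\lceil\sqrt i\,\rceil$, and let $n=\sum_i|E_i|$. Let $G$ be the monic polynomial whose roots are these $n$ primes. Let $I_k$ be the polynomial of degree less than $n$ that equals one on $E_k$ and zero on the other sets. We take
$$
X_k=I_k+GY_k,\qquad\deg Y_k<K .
$$
By (5.1), $\deg X_k\le L-1$. For $z_1\in E_i$ and $z_2\in E_j$, equation (C.1) reduces to
$$
\sum_k\tau_{ijk}X_k(w)=0,\qquad w=1/(z_1z_2).\tag{C.2}
$$

For $i<j$, put $J_{ij}=\{1,\dots,i\}\cup\{j\}$. By unique factorization, (C.2) is available at $|E_i||E_j|\ge\sqrt{ij}>i$ distinct points $w$. Select a set $W_{ij}$ of $i+1=|J_{ij}|$ of them. For $i=j$, put $J_{ii}=\{i\}$ and let $W_{ii}$ consist of one available point.

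Each $W_{ij}$ has at most $K$ points. All lie in $(0,1)$, where $G$ has no zeros. By choosing the $Y_k$, we can therefore prescribe the values of the $X_k$ on any one $W_{ij}$ arbitrarily. It follows that each determinant
$$
\det\big(X_k(w)\big)_{w\in W_{ij},\ k\in J_{ij}}\tag{C.3}
$$
is a nonzero polynomial in the coefficients of the $Y_k$. Choose these coefficients so that all the determinants are nonzero.

We claim that $\tau_{ijk}=0$ for all $i<j$ and all $k$, and use downward induction on $i+j$. If $k\notin J_{ij}$, then $k>i$ and $k\ne j$. The pair $\{j,k\}$ has a larger sum, so $\tau_{ijk}=0$ by symmetry and the induction hypothesis. For the initial pair $(K-1,K)$ there is no such $k$. The entries with $k\in J_{ij}$ then vanish by (C.2) and (C.3), which proves the claim.

Only the entries $\tau_{iii}$ remain, and (C.2) with $i=j$ shows that they vanish too. Hence step 2 returns $T$.

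**Steps 3 and 4.** With $V$ as in Appendix A.2 and $D=\operatorname{diag}(x_k[0])$,
$$
T[0,\cdot,\cdot]\,M^+=VDV^\top(VV^\top)^+=VDV^+ .
$$
On $U$, this matrix has eigenvectors $x_k$ with distinct nonzero eigenvalues $x_k[0]$. Step 3 therefore returns the signals, and step 4 returns the weights.

Step 1 consists of $L+1$ triangular solves and a range computation. Since $K^3=O(L^2)$, step 2 has $O(L^2)$ equations and unknowns. Forming and solving it costs $O(L^6)$ operations, which dominates the remaining arithmetic. ∎
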